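# Parallel Online Bin Packing with Inheritance: Near-Optimality Takes Polylogarithmically Many Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-copy algorithm for online Bin Packing builds $k$ packings of the same sequence and is charged for the best one. If the copies run independently, even $2^{o(n)}$ of them cannot achieve an asymptotic competitive ratio below $4-2\sqrt2\approx1.17$ on $n$ items. We ask what happens if the copies may *inherit*: at any time, a copy can give up its packing and continue from a duplicate of another one.

We give a deterministic algorithm with inheritance that achieves asymptotic ratio $1+\varepsilon$ with $O_\varepsilon(\log^h n)$ copies, where $h=O(\frac1\varepsilon\log\frac1\varepsilon)$. Conversely, even with randomization, $o(\log n)$ copies cannot beat $4-2\sqrt2$, and $o(\log^h n)$ copies cannot beat $1+\frac1{64h}$, for every integer $h\ge1$. For items larger than $1/3$, we show that the optimal exponent is $\Theta(1/\varepsilon)$. For arbitrary items, a nondecreasing number $k(n)$ of copies permits asymptotic ratio exactly $1$ if and only if $k(n)=(\log n)^{\omega(1)}$.

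## 1 Introduction

Keeping several options open is a common response to an uncertain future. Usually the options are not fixed in advance. Unpromising ones are dropped, and their resources go to variants of the others. Natural selection works in this way, and so do beam search and particle filters.

Fekete, Grosse-Holz, Keldenich and Schmidt [11] studied Bin Packing with a fixed set of options. In their *$k$-copy algorithms*, $k$ online algorithms process the same items, and the best result counts. This is equivalent to receiving $\log k$ bits of advice. The model therefore shares the lower bounds for advice, which rule out near-optimal packings with subexponentially many copies.

In this paper, we allow a copy to be overwritten with the state of another. There are still only $k$ packings at any time, every item is placed on arrival, and no item is ever moved within a packing. How many copies are now needed to pack almost optimally?

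### 1.1 Our Results

Let $n$ be the number of items. All ratios are asymptotic, and all three results concern copies with inheritance.

- The deterministic algorithm **Inherited Thresholds** (IT) achieves ratio $1+\varepsilon$ with $O_\varepsilon(\log^h n)$ copies, where $h=O(\frac1\varepsilon\log\frac1\varepsilon)$. If all items exceed a fixed positive constant, then $h=O(1/\varepsilon)$ (Theorem 6).
- With $o(\log n)$ copies, the ratio is at least $4-2\sqrt2$. With $o(\log^h n)$ copies, for an integer $h\ge1$, it is at least $1+\frac1{64h}$. Both bounds hold for randomized algorithms and use only items in $(1/3,2/3)$ (Theorem 7).
- For nondecreasing $k(n)$, ratio $1$ is attainable if and only if $\log k(n)/\log\log n\to\infty$ (Theorem 11).

Thus the exponent of $\log n$ needed for ratio $1+\varepsilon$ is $\Theta(1/\varepsilon)$ as $\varepsilon\to0$ when all items exceed $1/3$. For arbitrary items, our bounds on the exponent differ by a factor of $O(\log\frac1\varepsilon)$.

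### 1.2 Related Work on Online Bin Packing

For a single online algorithm, Balogh et al. proved an upper bound of $1.57829$ [5] and a lower bound of $1.54278$ [6]. A recent preprint [16] reports an upper bound of $1.57822$.

Our algorithm uses the geometric grouping of Karmarkar and Karp [13]. It fills a repeating list of bin patterns, as does ProfilePacking by Angelopoulos, Kamali and Shadkami [4].

### 1.3 Related Work on Online Bin Packing with Advice

Angelopoulos et al. [3] achieve ratio $1.47012+\varepsilon$ with constant advice. For sublinear advice, Boyar et al. [7] proved a lower bound of $9/8$, which was raised to $7/6$ in [3]. Mikkelsen [17, Theorem 4] showed that any ratio below $4-2\sqrt2$ requires $\Omega(n)$ bits, even with randomization. Hence $2^{o(n)}$ independent copies cannot achieve such a ratio.

Our lower bounds use the three-phase input of these papers, and the constant $4-2\sqrt2$ is Mikkelsen's. Their inputs hide one bit per item, and the next item reveals it. This is no obstacle under inheritance, because one can try both values and discard the wrong one. We therefore need a different way of hiding the bits and a different analysis.

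### 1.4 Related Work on Parallel Online Algorithms

Fekete et al. [11] showed that eleven independent copies beat every single online bin packing algorithm, and that the ratio of their algorithm tends to $3/2$. Albers and Hellwig [1] studied parallel schedules.

Inheritance was introduced by Halldórsson et al. [12] for independent sets, where polynomially many copies still have ratio $\Omega(n/\log^3n)$. The number of copies also corresponds to the width of a branching tree in the sense of Alekhnovich et al. [2], with the items taken in order of arrival. We are not aware of earlier results for Bin Packing in this model.

### 1.5 Related Work on Streaming Algorithms

The closest work in technique is by Cormode and Veselý [8]. They combine geometric grouping with quantile summaries to estimate the optimal number of bins in logarithmic space. Their algorithm does not place items on arrival. Our thresholds come from a dyadic summary in the style of [15, 18].

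Nested intervals similar to ours give a logarithmic lower bound for deterministic comparison-based quantile summaries [9]. For quantiles, randomization removes the dependence on $n$ [14]. For our problem it does not.

## 2 Preliminaries

Logarithms are binary. A *block of level $j\ge0$* is a set $\{(a-1)2^j+1,\dots,a2^j\}$ with an integer $a\ge1$.

### 2.1 $k$-Copy Online Algorithms with Inheritance

**Definition 1 (Inheritance).** Let $k:\mathbb N\to\mathbb N$ be positive and nondecreasing. An algorithm with *budget* $k$ holds at most $k(t)$ packings of the first $t$ items, called *copies*. When an item arrives, the algorithm replaces them with a new collection. Each new copy is obtained from an old copy, its *parent*, by adding the item to a bin with enough room or to a new bin. An old copy may have any number of children.

If $k$ is constant and every copy has exactly one child, this is the model of [11].

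For an input $I$, let $\mathcal A(I)$ be the smallest number of bins in a final copy of the algorithm $\mathcal A$, and let $\mathrm{OPT}(I)$ be the offline optimum. A randomized algorithm is a distribution over deterministic algorithms with the same budget. The input does not depend on its random choices. The asymptotic competitive ratio is
$$R^\infty_{\mathcal A}=\limsup_{N\to\infty}\ \sup_{I:\ \mathrm{OPT}(I)=N}\frac{\mathbb E\,\mathcal A(I)}{N}.$$

### 2.2 Bin Packing

Items have sizes in $(0,1]$, and bins have capacity $1$. As in [11], items in $(1/3,1/2]$ are *medium*, items in $(1/2,2/3)$ are *large*, and a *sub-bin* is a reserved part of a bin.

For the upper bound, fix $\varepsilon\le1/4$ such that $1/\varepsilon$ is a power of two. An item is *tiny* if its size is at most $\varepsilon$, and *regular* otherwise. Let $J$ be a positive integer such that all regular items exceed $2^{-J}$. The choice $J=\log\frac1\varepsilon$ always works, and $J=2$ works if all items exceed $1/3$. Put $q=3J/\varepsilon$.

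We need the following form of geometric grouping [13].

**Lemma 2 (Grouping).** *Let $\mathrm{OPT}(I)=N\ge1$. There are thresholds $0<\tau_1\le\dots\le\tau_q\le1$ such that every regular item is at most $\tau_q$, and rounding each regular item up to the nearest threshold gives a list $I'$ with*
$$\mathrm{OPT}(I')\le(1+\varepsilon)N+2J.$$

*Proof.* Let $w=\varepsilon N/J$. For $0\le j<J$, sort the regular items in $(2^{-j-1},2^{-j}]$ by nonincreasing size. Cut them into groups of $\lceil2^jw\rceil$ items, of which only the last may be incomplete.

A complete group has total size more than $w/2$, so there are at most $2N/w+J\le q$ groups. Take the group maxima as thresholds, padded with ones. No item is rounded beyond the maximum of its group.

Start from an optimal packing of $I$. In each size range, the rounded items of every group but the first fit into the places of the preceding group. The first group of range $j$ can be packed $2^j$ to a bin, into at most $w+2$ new bins. Summing over the $J$ ranges proves the claim. ∎

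## 3 Inherited Thresholds

If the thresholds of Lemma 2 were known in advance, constantly many independent copies could try all ways of combining the rounded items. However, the thresholds are real numbers that depend on the whole input. IT therefore keeps a small, changing set of candidates and runs copies for all $q$-tuples of candidates. A copy with a new candidate inherits from the copy with the next smaller old one.

Let $y_1,y_2,\dots$ be the regular items in order of arrival. Put
$$\delta=\varepsilon^2/q^2,\qquad b_j=\lceil2(j+1)^2/\delta\rceil .$$
For a block $B$ of level $j$, sort the items $y_s$ with $s\in B$. Let $Q(B)$ consist of every $\lceil2^j/b_j\rceil$-th size in this order. Then $|Q(B)|\le b_j$, and

$$\text{an interval disjoint from $Q(B)$ contains $y_s$ for at most $2^j/b_j$ indices $s\in B$.}\tag{1}$$

The *candidate set* $S_t$ consists of $0$ and, for each $j$ with $2^j\le t$, the elements of $Q(B)$ for the last level-$j$ block $B\subseteq\{1,\dots,t\}$. It depends only on $y_1,\dots,y_t$, and
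$$|S_t|=O\big(\delta^{-1}\log^3(t+2)\big).\tag{2}$$
For $v\ge0$, write $\lfloor v\rfloor_t$ for the largest element of $S_t$ that is at most $v$.

**Definition 3 (Patterns and plans).** A *pattern* $(c_1,\dots,c_q;\rho)$ consists of nonnegative integers $c_i$ with $\sum_ic_i\le1/\varepsilon$ and a number $\rho\in\{0,\varepsilon,2\varepsilon,\dots,1\}$. It describes a bin with $c_i$ *slots* of class $i$ and a sub-bin of capacity $\rho$.

Let $P$ be the number of patterns, and put $c=4J+q+1$. A *plan* is a nonempty list of at most $4P/\varepsilon+c$ patterns. Repeating a plan forever gives its *row* of bins. Only nonempty bins of the row are counted.

**Algorithm 4 (Inherited Thresholds).** After $t$ regular items, there is one copy $(\pi,v_1,\dots,v_q)$ for every plan $\pi$ and all $v_1,\dots,v_q\in S_t$. Initially, all copies are empty.

- When the regular item $y_t$ arrives, the new copy $(\pi,v_1,\dots,v_q)$ takes over the state of
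$$(\pi,\lfloor v_1\rfloor_{t-1},\dots,\lfloor v_q\rfloor_{t-1}).$$
It assigns to $y_t$ the smallest class $i$ with $y_t\le v_i$, and puts $y_t$ into the first unused slot of class $i$ in the row of $\pi$.
- When a tiny item arrives, every copy is its own parent. It packs the item by Next Fit into the sub-bins of its row.
- If these rules specify no place for an item, or would overfill a bin, the item gets a private bin outside the row.

### 3.1 Competitive Ratio

A copy inherits the mistakes of all its ancestors. We first show that these mistakes remain few.

**Lemma 5 (Tracking a threshold).** *Suppose there are $T$ regular items, and let $\tau\in[0,1]$. Put $v(t)=\tau$ for $t>T$, and $v(t)=\lfloor v(t+1)\rfloor_t$ for $t=T,\dots,0$. Then at most $\delta T$ indices $s$ satisfy $v(s)<y_s\le\tau$.*

*Proof.* The function $v$ is nondecreasing. Let $B$ be a block of level $j$ with last element $e\le T$. We have $Q(B)\subseteq S_t$ for $e\le t\le\min\{T,e+2^j-1\}$. By backward induction on $t$, every element of $Q(B)$ that is at most $v(e+2^j)$ is also at most $v(e)$. Hence the interval
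$$G_B=\big(v(e),\,v(e+2^j)\big]$$
is disjoint from $Q(B)$. By (1), it contains $y_s$ for at most $2^j/b_j$ indices $s\in B$.

Now let $v(s)<y_s\le\tau$, and let $e_j$ be the last element of the level-$j$ block containing $s$. Then $e_0=s$ and $e_{j+1}\le e_j+2^j$. Moreover, $v(e_j)=\tau$ as soon as $e_j>T$. So there is a $j$ with $e_j\le T$ and
$$v(e_j)<y_s\le v(e_{j+1})\le v(e_j+2^j).$$
Thus $y_s\in G_B$ for some block $B\subseteq\{1,\dots,T\}$ containing $s$.

There are at most $T/2^j$ blocks of level $j$ in $\{1,\dots,T\}$. The number of indices in question is therefore at most
$$\sum_{j\ge0}\frac{T}{b_j}\le\frac{\delta T}{2}\sum_{j\ge0}\frac1{(j+1)^2}\le\delta T.\qquad∎$$

**Theorem 6.** *IT uses $O_{\varepsilon,J}\big(\log^{9J/\varepsilon}(\mathrm{OPT}(I)+2)\big)$ copies and satisfies*
$$\mathrm{IT}(I)\le(1+9\varepsilon)\,\mathrm{OPT}(I)+O_{\varepsilon,J}(1).$$

*After rescaling $\varepsilon$, ratio $1+\varepsilon$ is therefore attainable with $O_\varepsilon(\log^hn)$ copies, where $h=O(\frac1\varepsilon\log\frac1\varepsilon)$. If all items exceed a fixed positive constant, one can take $h=O(1/\varepsilon)$.*

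*Proof.* Let $N=\mathrm{OPT}(I)\ge1$. There are $T\le N/\varepsilon$ regular items, and the number of plans depends only on $\varepsilon$ and $J$. Since $3q=9J/\varepsilon$, the bound on the number of copies follows from (2). It remains to find one good final copy.

*The thresholds.* Take $\tau_1,\dots,\tau_q$ and $I'$ from Lemma 2, and define $v_i(t)$ from $\tau_i$ as in Lemma 5. For any plan $\pi$, the copies $(\pi,v_1(t),\dots,v_q(t))$ with $0\le t\le T$ form a line of descent. The classes assigned along this line do not depend on $\pi$.

Since $v_i(t)\le\tau_i$, every item assigned to class $i$ has size at most $\tau_i$. The *true class* of $y_t$ is the smallest $i$ with $y_t\le\tau_i$. An item of true class $i$ is assigned to class $i$ unless $v_i(t)<y_t\le\tau_i$. By Lemma 5, at most
$$q\delta T\le\varepsilon N/q\tag{3}$$
items receive a wrong class or no class.

*The patterns.* Let $N'=\mathrm{OPT}(I')$. Form a multiset $\mathcal M$ of patterns as follows.

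1. For each bin of an optimal packing of $I'$, take the pattern that counts its regular items by true class. Its value $\rho$ is the total size of the bin's tiny items, rounded down to a multiple of $\varepsilon$.
2. Add $\lceil4\varepsilon N'\rceil$ patterns with no slots and $\rho=1$.
3. For each class, add $\lceil\varepsilon N/q\rceil$ patterns with one slot of that class and $\rho=0$.

Every pattern in $\mathcal M$ satisfies $\sum_ic_i\tau_i+\rho\le1$, so our line of descent cannot overfill it. By (3), $\mathcal M$ has a slot for every item that is assigned a class.

Let $V$ be the total size of the tiny items. Then
$$\sum_{\mathcal M}\max\{\rho-\varepsilon,0\}\ \ge\ V-2\varepsilon N'+(1-\varepsilon)\,4\varepsilon N'\ \ge\ V.\tag{4}$$
Lemma 2 and $\varepsilon\le1/4$ also give
$$|\mathcal M|\le(1+4\varepsilon)N'+1+\varepsilon N+q\le(1+7\varepsilon)N+c.$$

*The plan.* Put $u=\lceil\varepsilon N/P\rceil$. If a pattern occurs $x$ times in $\mathcal M$, include it $\lceil x/u\rceil$ times in $\pi$. The length of $\pi$ is at most
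$$|\mathcal M|/u+P\le3P/\varepsilon+c+P,$$
so $\pi$ is a plan. Its first $u$ repetitions contain $\mathcal M$ and comprise at most $|\mathcal M|+uP\le|\mathcal M|+\varepsilon N+P$ bins.

Every item that is assigned a class finds a slot in these bins. Next Fit leaves a sub-bin of capacity $\rho$ only when it holds at least $\max\{\rho-\varepsilon,0\}$. By (4), all tiny items also stay within these bins.

Only regular items without a class get private bins, and by (3) there are at most $\varepsilon N$ of them. The total is at most $(1+9\varepsilon)N+c+P$. ∎

## 4 Tightness

We now show that the number of copies must be a power of $\log n$ whose exponent grows as the ratio approaches $1$.

**Theorem 7.** *Let $\mathcal A$ be a randomized algorithm with inheritance and budget $k$.*

*(a) If $\liminf_{n\to\infty}k(n)/\log n=0$, then $R^\infty_{\mathcal A}\ge4-2\sqrt2$.*

*(b) If $\liminf_{n\to\infty}k(n)/\log^hn=0$ for an integer $h\ge1$, then $R^\infty_{\mathcal A}\ge1+\frac1{64h}$.*

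*Both statements hold even if all items lie in $(1/3,2/3)$.*

In our input, the right place for a medium item depends on whether it lies above or below a hidden threshold. A whole block of recent items may turn out to lie on the same side, and this can happen at any of about $\log n$ time scales. We show that the successful copy is prepared for only a few scales at a typical moment. With several thresholds, it must be prepared for the right combination of scales.

### 4.1 The Input Sequence

Fix $\alpha\in(0,1)$ and integers $d\ge1$, $r\ge10$ and $L\ge2r$. Put
$$m=2^L,\qquad p=r/L,\qquad w_i=\frac13+\frac{i}{12d}\quad(0\le i\le d).$$
We carry out the following construction independently for each *range* $i=1,\dots,d$. The index $i$ is omitted while we consider a single range.

Every block $B\subseteq\{1,\dots,m\}$ receives a bit $\sigma_B$, which is $1$ with probability $\alpha$. Blocks of level $0$ are *marked*, and every other block is marked with probability $p$. All these choices are independent.

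The maximal marked blocks are called *decisive*. They partition $\{1,\dots,m\}$. Let $Y(t)$ be the bit and $\lambda(t)$ the level of the decisive block containing $t$.

Next we assign open intervals $X_B\supseteq K_B$ to the blocks, starting from $X_{\{1,\dots,m\}}=(w_{i-1},w_i)$. Given $X_B$, proceed recursively.

- If $B=\{t\}$, the item $x_t$ is the midpoint of $X_B$.
- Otherwise, let $B'$ and $B''$ be the first and second half of $B$. Process $B'$ with $X_{B'}$ equal to the middle third of $X_B$. Then process $B''$ with $X_{B''}=K_{B'}$.
- If $B$ is marked, $K_B$ is the left third of $X_B$ when $\sigma_B=1$, and the right third when $\sigma_B=0$. If $B$ is unmarked, $K_B=K_{B''}$.

The *threshold* $\theta$ is the midpoint of $K_{\{1,\dots,m\}}$.

The input consists of $n=2dm$ items in three phases.

1. For each $i$, there are $\lfloor\alpha m\rfloor$ large items of size $1-w_i$.
2. In round $t=1,\dots,m$, the medium items $x_{1,t},\dots,x_{d,t}$ arrive.
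3. For each $i$, there are $m-\lfloor\alpha m\rfloor$ large items of size $1-\theta_i$.

Let $D_i=\big|\sum_tY_i(t)-\lfloor\alpha m\rfloor\big|$. In the rest of this section, $o(\cdot)$ refers to $L\to\infty$ with $\alpha,d,r$ fixed.

**Lemma 8 (Properties of the input).**

*(i) We have $x_{i,t}>\theta_i$ if $Y_i(t)=1$, and $x_{i,t}<\theta_i$ otherwise.*

*(ii) The items of rounds $1,\dots,t$ are determined by the marks and bits of blocks that end before $t$.*

*(iii) We have $dm\le\mathrm{OPT}\le dm+\sum_iD_i$, and $\mathbb E D_i=o(m)$.*

*Proof.* (i) We claim that all items of a block $B$ lie in $X_B$. We also claim that such an item $x_t$ lies to the right of $K_B$ if the largest marked block $B^*$ with $t\in B^*\subseteq B$ has bit $1$, and to the left otherwise.

Both claims follow by induction on the level. The items of $B$ lie in the middle third of $X_B$, which settles the case that $B$ is marked. If $B$ is unmarked, then $K_B=K_{B''}\subseteq K_{B'}$, so the items of both halves keep their sides.

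(ii) By the recursion, $X_B$ depends only on blocks that end before $B$ begins.

(iii) The $dm$ large items need separate bins. In range $i$, pair items above $\theta_i$ with items from phase 1, and items below $\theta_i$ with items from phase 3. This leaves $D_i$ medium items over.

Given the marks, the bits of the decisive blocks are independent. Therefore
$$\mathbb E\Big(\sum_t(Y(t)-\alpha)\Big)^2\le\mathbb E\sum_{B\text{ decisive}}|B|^2\le m+\sum_{j=1}^Lp\,\frac m{2^j}\,4^j\le m+2pm^2 .$$
Since $p\to0$, we get $\mathbb ED_i=o(m)$. ∎

### 4.2 Predicting the Hidden Bits

Let $z:\mathbb Z\to\{0,1\}$ vanish outside $\{1,\dots,m\}$. Define the moving averages
$$A_jz(t)=2^{-j}\sum_{s=0}^{2^j-1}z(t-s)$$
and the set of scales around which they change,
$$\Lambda(z,t)=\big\{j\ge r:\ |A_{j-r}z(t)-A_{j+r}z(t)|>1/r\big\}.$$
This set depends only on the values $z(s)$ with $s\le t$.

The next lemma is a standard square-function estimate. A similar fact underlies Drucker's prediction of densities [10]. Norms and inner products are those of $\ell^2(\mathbb Z)$.

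**Lemma 9 (Few scales).** *At most $m/r$ values of $t$ satisfy $|\Lambda(z,t)|>4r^5$.*

*Proof.* Let $\Delta_j=A_jz-A_{j+1}z$. Then $A_{j+1}z(t)$ is half the sum of $A_jz(t)$ and $A_jz(t-2^j)$, and $\Delta_j(t)$ is half their difference. Squaring and summing over $t$ gives
$$\|A_{j+1}z\|^2+\|\Delta_j\|^2=\|A_jz\|^2 .$$
Hence $\sum_j\|\Delta_j\|^2\le\|z\|^2\le m$.

The function $A_{j-r}z-A_{j+r}z$ is a sum of $2r$ consecutive differences, and each difference occurs in at most $2r$ such sums. By Cauchy–Schwarz,
$$\sum_{j\ge r}\|A_{j-r}z-A_{j+r}z\|^2\le4r^2m.$$
Thus $\sum_t|\Lambda(z,t)|\le4r^4m$, and the claim follows. ∎

Now consider a deterministic algorithm, and select a best final packing. Let $Z_i(t)=1$ if $x_{i,t}$ is the first item of its bin in that packing. Let $Z_i(t)=0$ for all other $t\in\mathbb Z$. Note that $Z_i$ may depend on the entire input. We measure how well these decisions predict the hidden bits by
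$$C=\sum_{i=1}^d\sum_{t=1}^m\big(Y_i(t)-\alpha\big)Z_i(t).$$

**Lemma 10 (Prediction).** *If the algorithm holds at most $k$ copies on these inputs, then for every integer $h\ge1$,*
$$\frac{\mathbb E|C|}{m}\le(h-1)\max\{\alpha,1-\alpha\}+\frac{3d}r+d\,2^d\,k\Big(\frac{4r^6}L\Big)^h .$$

*Proof.* First fix one range. Its contribution to $C$ is
$$\sum_{B\text{ decisive}}(\sigma_B-\alpha)\sum_{t\in B}Z(t).$$
We have $\Pr[\lambda(t)<r]=(1-p)^{L-r+1}\le e^{-r/2}$. So blocks of level less than $r$ contribute at most $e^{-r/2}m$ in expected absolute value.

On a decisive block $B$ of level $j\ge r$, write
$$Z=(Z-A_{j-r}Z)+A_{j+r}Z+(A_{j-r}Z-A_{j+r}Z).$$
We bound the contributions of the three terms in turn.

*First term.* For $s\ge0$, we have $\big|\sum_{t\in B}(Z(t)-Z(t-s))\big|\le s$. Averaging over $0\le s<2^{j-r}$ gives
$$\Big|\sum_{t\in B}\big(Z(t)-A_{j-r}Z(t)\big)\Big|\le2^{-r}|B|.$$
The total contribution is at most $2^{-r}m$ in absolute value.

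*Second term.* We have $\sum_{t\in B}A_{j+r}Z(t)=\langle Z,\kappa_B\rangle$, where
$$\kappa_B(s)=2^{-j-r}\,\big|\{t\in B:\ 0\le t-s<2^{j+r}\}\big| .$$
Since $0\le\kappa_B\le2^{-r}$ and $\sum_s\kappa_B(s)=|B|$, we get $\|\kappa_B\|^2\le2^{-r}|B|$.

Let $F=\sum_B(\sigma_B-\alpha)\kappa_B$, summed over the decisive blocks of level at least $r$. Given the marks, the coefficients are independent, with mean $0$ and variance at most $1$. Hence $\mathbb E\|F\|^2\le2^{-r}m$. As $\|Z\|\le\sqrt m$ always holds,
$$\mathbb E|\langle Z,F\rangle|\le\sqrt m\;\mathbb E\|F\|\le2^{-r/2}m .$$
This step does not require $Z$ to be independent of $F$.

*Third term.* Call $(i,t)$ a *hit* if
$$\lambda_i(t)\in\Lambda(Z_i,t)\quad\text{and}\quad|\Lambda(Z_i,t)|\le4r^5 .$$
At any $t$, the third term has absolute value at most $1$. It exceeds $1/r$ only at hits and at the at most $m/r$ exceptional times of Lemma 9. Its contribution is therefore bounded in absolute value by $2m/r$ plus $\max\{\alpha,1-\alpha\}$ times the number of hits in this range.

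For $r\ge10$, we have $e^{-r/2}+2^{-r}+2^{-r/2}\le3\cdot2^{-r/2}\le1/r$. Summing over all ranges yields
$$\mathbb E|C|\le\frac{3dm}r+\max\{\alpha,1-\alpha\}\cdot\mathbb E[\text{number of hits}].\tag{5}$$

*Counting hits.* Fix a round $t$. Condition on the marks and bits of all blocks, in all ranges, that end before $t$. By Lemma 8(ii), this fixes the at most $k$ packings held after round $t$. Each of them records which items so far have opened a bin, and so determines one set of scales at time $t$ for each range. The selected final packing descends from one of them. Thus the tuple
$$\big(\Lambda(Z_1,t),\dots,\Lambda(Z_d,t)\big)$$
belongs to a fixed list of at most $k$ tuples.

The levels $\lambda_1(t),\dots,\lambda_d(t)$ depend only on the marks of blocks containing $t$. They are therefore unaffected by the conditioning and mutually independent. Each takes any given value $j\ge r$ with probability at most $p$.

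A union bound over the listed tuples and all sets of $h$ ranges gives
$$\Pr[\text{at least $h$ hits in round }t]\le k\,2^d\,(4r^5p)^h .$$
The expected number of hits in round $t$ is thus at most $h-1+d\,2^dk\,(4r^6/L)^h$. Substituting into (5) proves the lemma. ∎

### 4.3 Competitive Ratio

*Proof of Theorem 7.* Put $h=1$ in case (a). Since $k$ is nondecreasing, for each fixed $d$ there is a sequence $L\to\infty$ along which $k(2d\,2^L)=o(L^h)$. We take all limits along such a sequence.

Lemma 10 applies to every outcome of the algorithm's random choices. Averaging over them gives
$$\mathbb E|C|\le\Big((h-1)\max\{\alpha,1-\alpha\}+\frac{3d}r+o(1)\Big)m.\tag{6}$$

Let $W$ be the number of bins without a large item in the selected packing. Then $\mathcal A(I)=dm+W$. By Lemma 8(iii), $\mathrm{OPT}\ge dm$ always holds and $\mathbb E\,\mathrm{OPT}=dm+o(m)$. Consequently,
$$R^\infty_{\mathcal A}\ge1+\limsup\frac{\mathbb EW}{dm}.\tag{7}$$
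All items exceed $1/3$, so each bin holds at most two of them.

**(a)** Let $d=1$ and $\alpha=\sqrt2-1$. A bin opened by a medium item above $\theta$ never receives a large item. Hence
$$W\ge\sum_tY(t)Z(t).$$
Of the medium items that do not open a bin, at most $\alpha m$ join an item from phase 1. Each of the others completes a bin with two medium items. Hence
$$W\ge(1-\alpha)m-\sum_tZ(t).$$

Adding $\alpha$ times the second inequality to the first gives $(1+\alpha)W\ge\alpha(1-\alpha)m+C$. Apply (6) and (7), and then let $r\to\infty$. This yields
$$R^\infty_{\mathcal A}\ge1+\frac{\alpha(1-\alpha)}{1+\alpha}=4-2\sqrt2 .$$

**(b)** Let $d=4h$, $\alpha=1/2$ and $r=6d$. Call $(i,t)$ a *mistake* if $Y_i(t)=Z_i(t)$, and let $M_i$ be the number of mistakes in range $i$. The indicator of a mistake equals $1-Y_i(t)+2(Y_i(t)-\frac12)Z_i(t)$. By (6),
$$\mathbb E\sum_iM_i\ \ge\ \frac{dm}2-2\,\mathbb E|C|\ \ge\ \big(2h-(h-1)-1-o(1)\big)m=(h-o(1))m.\tag{8}$$

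We next show that mistakes cost bins, although items from different ranges may be combined. The *gap* of a large item $a$ is $1-a$. There are equally many medium and large items, and at most $2W$ medium items have no large partner. Thus at most $2W$ large items have no medium partner.

For $y\in\{\theta_i,w_i\}$, call a medium item *$y$-displaced* if its size is at most $y$ and it has no large partner of gap at most $y$. The number of medium items of size at most $y$ exceeds the number of large items of gap at most $y$ by at most $D_i$. All but at most $2W$ of these large items have a medium partner, whose size is necessarily at most $y$. So at most $2W+D_i$ items are $y$-displaced.

Now consider a mistake $(i,t)$.

- Suppose $Y_i(t)=Z_i(t)=1$. Then $x_{i,t}\in(\theta_i,w_i)$ opens a bin. A large partner must come from phase 3 and have gap $\theta_{i'}$ with $i'>i$. This gap exceeds $w_i$, so the item is $w_i$-displaced.
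- Suppose $Y_i(t)=Z_i(t)=0$. Then $x_{i,t}\in(w_{i-1},\theta_i)$ joins an earlier item. That item is medium, or it comes from phase 1 and has gap at least $w_i$. In both cases $x_{i,t}$ is $\theta_i$-displaced.

It follows that $M_i\le4W+2D_i$ for every $i$. Summing over $i$ and using (8) and Lemma 8(iii), we obtain
$$\mathbb EW\ge\frac{(h-o(1))m}{4d}=\Big(\frac1{16}-o(1)\Big)m.$$
By (7), $R^\infty_{\mathcal A}\ge1+\frac1{16d}=1+\frac1{64h}$. ∎

## 5 The Number of Copies

### 5.1 Competitive Ratio One

The two bounds together characterize the budgets that permit asymptotically optimal packings.

**Theorem 11.** *Let $k$ be a nondecreasing budget. There is an algorithm with inheritance, budget $k$ and $R^\infty_{\mathcal A}=1$ if and only if*
$$\lim_{n\to\infty}\frac{\log k(n)}{\log\log n}=\infty.$$
*This holds for both deterministic and randomized algorithms.*

*Proof.* If the condition fails, there is an integer $h\ge1$ with $k(n)\le\log^{h-1}n$ for infinitely many $n$. Theorem 7(b) then gives $R^\infty_{\mathcal A}>1$.

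Suppose the condition holds. For each $j\ge1$, Theorem 6 gives a deterministic algorithm $\mathcal A_j$ with a polylogarithmic budget $k_j$ and
$$\mathcal A_j(I)\le(1+1/j)\,\mathrm{OPT}(I)+\beta_j$$
for some constant $\beta_j\ge0$. Choose $n_1<n_2<\dots$ such that $k(n)\ge k_1(n)+\dots+k_j(n)$ for all $n\ge n_j$.

Pack the first $n_1$ items into separate bins. After item $n_j$, duplicate any current packing and run $\mathcal A_j$ on the remaining items, using fresh bins on top of that packing. The algorithms started earlier keep running. This respects the budget $k$.

For every $j$ and every input $I$, some final copy uses at most $(1+1/j)\,\mathrm{OPT}(I)+\beta_j+n_j$ bins. Hence the asymptotic ratio is $1$. ∎

### 5.2 Comparison to Independent Copies

Table 1 compares the best possible asymptotic ratios in the two models. Every entry holds with and without randomization.

| Number of copies | Independent copies [17] | With inheritance |
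|---|---|---|
| $o(\log n)$ | at least $4-2\sqrt2$ | at least $4-2\sqrt2$ |
| $O(\log^hn)$, $h$ a large constant | at least $4-2\sqrt2$ | between $1+\Omega(\frac1h)$ and $1+O(\frac{\log h}h)$ |
| $(\log n)^{\omega(1)}$ and $2^{o(n)}$ | at least $4-2\sqrt2$ | $1$ |

*Table 1: Independent copies and copies with inheritance. If all items exceed $1/3$, the middle entry of the last column is $1+\Theta(1/h)$.*

## 6 Conclusion

Allowing copies to overwrite one another reduces the number needed for ratio $1+\varepsilon$, for small $\varepsilon$, from exponential to polylogarithmic. No fixed power of $\log n$ suffices for all $\varepsilon$, even with randomization.

Several questions remain. Is the optimal exponent $\Theta(1/\varepsilon)$ for arbitrary item sizes? Our additional factor $\log\frac1\varepsilon$ comes only from the number of thresholds in Lemma 2. What is the best ratio with $O(\log n)$ copies? Finally, the constants in Theorem 6 are very large, because IT tries all plans. It would be useful to know how much inheritance gains with two or three copies.
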